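# A Note on the Exact Order of the Error in Distribution Function Estimation by Regression on Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras (2026) estimates a distribution function $F$ by Nadaraya–Watson regression of $i/(n+1)$ on the order statistics, and bounds the error by $O(h^{\beta\wedge2})+O_p(n^{-1/2})$ under smoothness and positivity assumptions. We give finite-sample upper and lower bounds valid at every continuous $F$. For bounded symmetric unimodal kernels on $[-1,1]$, the uniform risk is at most $\frac12\omega_2(F,h)+2n^{-1/2}$, where $\omega_2$ is the second modulus of smoothness. A matching lower bound holds for all $F$, $n$ and $h$, with a constant depending only on the kernel, if and only if a probability measure attached to the kernel is spread out. The Epanechnikov and triangular kernels satisfy this condition, and the rectangular kernel does not. We also show that a truncated local polynomial fit of degree $p$ has uniform error $O(h^\beta)+O_p(n^{-1/2})$ when $F$ is $\beta$-Hölder on $\{0<F<1\}$ and $\beta\le p+1$. No lower bound on the density is needed.

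*2020 Mathematics Subject Classification.* 62G05, 62G08, 62G30, 41A27.

*Key words and phrases.* Distribution function estimation, order statistics, Nadaraya–Watson estimator, local polynomials, strong converse inequality, saturation.

## 1. Introduction and outline

A cumulative distribution function (cdf) $F$ can be estimated by passing a regression smoother through the points $(X_{(i)},i/(n+1))$. For the Nadaraya–Watson smoother $\hat F_0$ with bandwidth $h$, Theorem 3.4 of Faugeras (2026) states that
$$\hat F_0(x)-F(x)=O(h^{\beta\wedge2})+O_p(n^{-1/2}).\tag{1}$$
It assumes that $F$ is Hölder of order $\beta>1$, that the density is positive at $x$, and that $h\to0$ and $nh\to\infty$. Since (1) is an asymptotic upper bound, it does not tell how large the error is at a given $F$, or which of these assumptions matter.

Our main result answers both questions. For the usual compactly supported kernels other than the rectangular one,
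$$c_K\big(\omega_2(F,h)+n^{-1/2}\big)\le \mathrm E\|\hat F_0-F\|_\infty\le\tfrac12\,\omega_2(F,h)+2n^{-1/2}\tag{2}$$
for every continuous $F$, every $n\ge1$ and every $h>0$. The constant $c_K>0$ depends only on the kernel. Thus the lower bound concerns each individual distribution, and not only a worst case over a class. Among bounded symmetric unimodal kernels on $[-1,1]$, we characterize those for which (2) holds. For them we deduce necessary and sufficient conditions, on a possibly data-driven bandwidth, for uniform root-$n$ consistency and for asymptotic equivalence with the empirical cdf.

By (2), the saturation at $h^2$ in (1) occurs at every distribution. Our second result removes it. A local polynomial fit of degree $p$, truncated to the range of the local responses and never extrapolated, has approximation error $O(h^\beta)$ for Hölder smoothness $\beta\le p+1$. This holds uniformly on the line, including the tails, the zeros of the density and the ends of the support.

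Section 2 sets up the model and reviews earlier work. Section 3 treats the Nadaraya–Watson estimator and Section 4 local polynomials. Section 5 concludes. Appendix A covers kernels that are not unimodal, and Appendix B contains the proofs.

## 2. Cdf estimation by regression on order statistics

### 2.1. Regression framework

Let $X_1,\dots,X_n$ be i.i.d. with continuous cdf $F$ and empirical cdf $F_n$, and put $U_i=F(X_i)$. Almost surely the observations are distinct and lie in the interval $S=\{x:0<F(x)<1\}$. We work on this event throughout. The regression model is
$$y_i:=\frac{i}{n+1}=F(X_{(i)})+\epsilon_i,\qquad \epsilon_i=\frac i{n+1}-U_{(i)},\qquad 1\le i\le n.$$
We encode the data by the step function
$$G_n:=\frac{nF_n+1/2}{n+1},$$
whose jump at $X_{(i)}$ has midpoint $y_i$. Note that $\|G_n-F_n\|_\infty\le1/(2n+2)$. Comparing $G_n$ with $F$ on both sides of each jump gives
$$\delta_n:=\|G_n-F\|_\infty=\max_i|\epsilon_i|+\frac1{2n+2}.$$
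In particular, $\delta_n$ is a function of the $U_i$. The inequality $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ of Massart (1990) yields
$$\mathbb P\Big(\delta_n>t+\frac1{2n+2}\Big)\le2e^{-2nt^2},\qquad(\mathrm E\delta_n^2)^{1/2}\le2n^{-1/2}.\tag{3}$$

### 2.2. Discussion

In this model the regression function is also the cdf of the design. This has two consequences.

1. A smoother that is linear in the responses acts nonlinearly on $F$, because its weights depend on $dF$. Converse and saturation theorems for linear operators therefore do not apply directly.
2. The design cannot degenerate freely. Where there are few observations, $G_n$ is nearly flat. Where the observations form a few tight clusters, $G_n$ is far from every polynomial of low degree. This is why we need no design condition.

### 2.3. Related works

- Regression of the empirical cdf on the observations was studied by Cheng and Peng (2002) for local linear fits. Cattaneo, Jansson and Ma (2020, 2024) developed it for local polynomials and more general bases, with bias and variance expansions and with pointwise and uniform Gaussian approximations. These are the most complete results we know for such estimators, and they give finer distributional information than ours where they apply. They are asymptotic, and they assume smoothness together with a positive density or a nondegenerate local Gram matrix. Lejeune and Sarda (1992) fit local polynomials with respect to Lebesgue measure instead.
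- For smoothers that are linear in $F_n$, Giné and Nickl (2009) prove exponential inequalities. Adell, Alcalá and Sangüesa (2026) bound the error of the moving average of $F_n$ by $\frac12\omega_2(F,h)+\|F_n-F\|_\infty$. Our upper bound for $\hat F_0$ is the nonlinear counterpart of theirs.
- A lower bound on an approximation error by a modulus of smoothness at the same scale is called a strong converse inequality (Ditzian and Ivanov, 1993). Totik (1994) proved one for Bernstein polynomials. For convolutions, Fourier methods of comparison go back to Shapiro (1968). These results concern linear operators, and we know of no such inequality for the estimator studied here.
- We use Khinchine's representation of a unimodal density as a mixture of uniform ones (Feller, 1971, Section V.9), and the notion of a spread-out measure from random walks (Revuz, 1984). Deriving an estimate from a Liouville theorem by compactness is a method of elliptic regularity theory (Simon, 1997).

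## 3. The Nadaraya–Watson estimate of the cdf

The estimator is
$$\hat F_0(x):=\frac{\sum_{i}y_i\,K((X_{(i)}-x)/h)}{\sum_iK((X_{(i)}-x)/h)}.$$
When the denominator vanishes we set $\hat F_0(x)=G_n(x)$.

### 3.1. Preliminaries on kernels and moduli of smoothness

Except in Appendix A, we make the following assumption.

**(K)** $K$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$.

Then $\nu=-dK$ is a finite measure on $(0,1]$, with $\int2s\,\nu(ds)=1$, and
$$K(u)=\int\mathbb 1\{-s<u\le s\}\,\nu(ds).\tag{4}$$
If $K$ has discontinuities, we use (4) to fix its values there. Define a symmetric probability measure $\sigma$ on $[-1,1]$ by
$$\int\varphi\,d\sigma=\int s\,\big(\varphi(s)+\varphi(-s)\big)\,\nu(ds).$$
For absolutely continuous $K$, the measure $\sigma$ has density $-uK'(u)$.

**Definition 3.1.** The kernel $K$ is *spread out* if some convolution power $\sigma^{*j}$ is not singular with respect to Lebesgue measure.

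It suffices that $K'\ne0$ on a set of positive measure. So the triangular, Epanechnikov, biweight, tricube and truncated Gaussian kernels are spread out. Step kernels are not.

For a function $g$, write $\Delta_t^2g(x)=g(x+t)-2g(x)+g(x-t)$ and
$$D_hg(x)=\sup_{0<t\le h}|\Delta^2_tg(x)|,\qquad\omega_2(g,h)=\sup_xD_hg(x).$$
Let $\ell$ be the largest integer strictly below $\beta>0$. The Hölder class $\mathcal H(\beta,L)$ on an interval consists of the $\ell$ times differentiable functions $g$ with $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$ there.

**Lemma 3.2.** *Let $F$ be a continuous cdf and $h>0$.*

*i) For all $x$, $F(x+h)-F(x)\le2\sqrt{\omega_2(F,h)}$.*

*ii) If $F\in\mathcal H(\beta,L)$ on $\mathbb R$, then $\omega_2(F,h)\le C_{\beta,L}\,h^{\beta\wedge2}$.*

For a nondecreasing $G:\mathbb R\to\mathbb R$, put $a_s(x)=G(x+sh)-G(x)$ and $b_s(x)=G(x)-G(x-sh)$. Define
$$M[G]=\int(a_s+b_s)\,\nu(ds),\qquad N[G]=\int(a_s^2-b_s^2)\,\nu(ds),\qquad R[G]=\frac{N[G]}{2M[G]},$$
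with $R[G]=0$ where $M[G]=0$. The identity $N=2MR$ holds everywhere. The operator $R$ commutes with translations, and $R[\lambda G+c]=\lambda R[G]$ for $\lambda>0$. On monotone functions, $N$ is a nonlocal $3$-Laplacian of the kind studied by Andreu-Vaillo et al. (2010).

**Lemma 3.3.** *Under (K), $\hat F_0=G_n+R[G_n]$. Moreover, where $M[G_n](x)>0$, the value $\hat F_0(x)$ is a weighted average over $s\in(0,1]$ of $\frac12\big(G_n(x+sh)+G_n(x-sh)\big)$.*

The following deterministic inequality is the main step towards the lower bound.

**Proposition 3.4 (Strong converse inequality).** *Assume that $K$ satisfies (K) and is spread out. There are $C,\kappa>0$, depending only on $K$, such that for every bounded nondecreasing $G$, every $h>0$ and every $x$,*
$$2|R[G](x)|\le D_hG(x)\le C\sup_{y\in\mathbb R}e^{-\kappa|y-x|/h}\,|R[G](y)|.$$

Taking $G=G_n$ gives, for every sample and every bandwidth,
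$$2\|\hat F_0-G_n\|_\infty\le\omega_2(G_n,h)\le C\|\hat F_0-G_n\|_\infty.\tag{5}$$

### 3.2. Finite-sample analysis

**Theorem 3.5.** *Assume (K).*

*i) For every continuous $F$ and every $n\ge1$, almost surely,*
$$|\hat F_0(x)-F(x)|\le\tfrac12D_hF(x)+\delta_n\qquad\text{for all }x\in\mathbb R,\ h>0.$$

*ii) Suppose that $K$ is spread out, and let $\alpha\in(0,1)$. There is $c=c(K,\alpha)>0$ such that, for every continuous $F$ and every $n\ge1$, with probability at least $1-\alpha$,*
$$\|\hat F_0-F\|_\infty\ge c\big(\omega_2(F,h)+n^{-1/2}\big)\qquad\text{for all }h>0.$$
*Consequently (2) holds for all continuous $F$, all $n\geq 1$ and all $h>0$.*

*iii) Suppose that $K$ is not spread out. For all $h,\eta>0$ there is a cdf $F$, with a compactly supported $C^\infty$ density, such that*
$$\limsup_{n\to\infty}\mathrm E\|\hat F_0-F\|_\infty\le\eta\,\omega_2(F,h).$$
*Hence (2) fails for every $c_K>0$.*

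We add three comments.

a) By Lemma 3.2 and (3), part i) gives (1) uniformly in $x$ and $h$, for all $\beta>0$ and with sub-Gaussian tails. Neither a positive density nor $nh\to\infty$ is needed.

b) The constants $\frac12$ and $1$ in part i) are optimal for each kernel. As $h\to\infty$, $\hat F_0(x)\to\frac12$ while $D_hF\le1$. Taking $x$ and $n$ large shows that $\frac12$ cannot be lowered. As $h\to0$, $\hat F_0(x)\to G_n(x)$ off the sample while $D_hF\to0$, so $1$ cannot be lowered.

c) Part ii) holds for all bandwidths at once. Even a bandwidth chosen with knowledge of both the data and $F$ cannot improve the order by making bias and noise cancel.

**Corollary 3.6.** *Assume that $K$ satisfies (K) and is spread out. Let $F$ be continuous and let $h=h_n>0$, possibly depending on the data.*

*i) $\|\hat F_0-F\|_\infty=O_p(n^{-1/2})$ if and only if $\omega_2(F,h_n)=O_p(n^{-1/2})$. Whatever $F$ is, this forces $h_n=O_p(n^{-1/4})$.*

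*ii) $\|\hat F_0-F_n\|_\infty=o_p(n^{-1/2})$ if and only if $\omega_2(F,h_n)=o_p(n^{-1/2})$. In that case $\sqrt n(\hat F_0-F)$ has the same Brownian bridge limit as the empirical process.*

*iii) Let $1<\beta\le2$ and $h_n=n^{-1/(2\beta)}$. Then $\|\hat F_0-F\|_\infty=O_p(n^{-1/2})$ if and only if $F\in\mathcal H(\beta,L)$ on $\mathbb R$ for some $L$.*

For these kernels and $1<\beta\le2$, the Hölder assumption is therefore necessary for the uniform version of (1).

## 4. Beyond saturation: the case of local polynomials

Fix a degree $p\ge1$. Given $x$ and $h$, the indices with weight $K_i:=K((X_{(i)}-x)/h)>0$ are consecutive, say $j\le i\le k$. If there are at least $p+1$ of them and $x\in J:=[X_{(j)},X_{(k)}]$, set
$$\hat P=\arg\min_{\deg P\le p}\sum_{i=j}^kK_i\big(y_i-P(X_{(i)})\big)^2,\qquad\hat F_p(x)=\big(\hat P(x)\vee y_j\big)\wedge y_k.$$
In all other cases set $\hat F_p(x)=G_n(x)$. This definition introduces no further tuning parameter and does not use the support of $F$.

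For an interval $I$, let $\mathcal E_p(g,I)=\inf_{\deg P\le p}\sup_I|g-P|$, with the value $0$ if $I$ is empty.

**Theorem 4.1.** *Assume (K). There is $C=C(K,p)$ such that, for every continuous $F$ and every $n\ge1$, almost surely, for all $x\in\mathbb R$ and $h>0$,*
$$|\hat F_p(x)-G_n(x)|\le C\,\mathcal E_p(G_n,I),\qquad|\hat F_p(x)-F(x)|\le C\,\mathcal E_p(F,I)+(C+1)\delta_n,$$
*where $I=[x-h,x+h]\cap S$.*

**Corollary 4.2.** *If in addition $F\in\mathcal H(\beta,L)$ on $S$, with $0<\beta\le p+1$, then almost surely, for all $h>0$,*
$$\|\hat F_p-F\|_\infty\le CLh^\beta+(C+1)\delta_n.$$
*For possibly data-dependent bandwidths $h_n=o_p(n^{-1/(2\beta)})$, one has $\|\hat F_p-F_n\|_\infty=o_p(n^{-1/2})$.*

The norms are taken over the whole line. The density may vanish to any order inside $S$, and it may jump at the endpoints of $S$.

**Remark 1.** Some safeguard is necessary, as in ordinary regression (Seifert and Gasser, 1996). Take $p=1$ and a Gaussian sample. If the window contains exactly two observations, a distance $d$ apart and away from $x$, the fitted line has size of order $1/d$ at $x$. This is not integrable.

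At regular points the safeguards are asymptotically inactive. Suppose that the density is continuous and positive at $x$, that $h\to0$ and that $nh\to\infty$. The window then has of order $nh$ observations on each side of $x$, and $\mathcal E_p(G_n,J)=o_p(h)$. By (12) below, $\hat F_p(x)=\hat P(x)$ with probability tending to one. Up to the factor $n/(n+1)$, this is the estimator of Cattaneo, Jansson and Ma (2020).

## 5. Conclusion

For spread-out kernels satisfying (K), the uniform error of Nadaraya–Watson regression on order statistics has order $\omega_2(F,h)+n^{-1/2}$ at every continuous $F$. Truncated local polynomials remove the resulting saturation without a design condition.

Two questions remain open. The constants in Proposition 3.4 and Theorem 4.1 come from compactness arguments, and explicit values would be useful. For $p\ge1$ we have proved only upper bounds, and we do not know the exact order at each $F$.

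## Appendix A. Kernels that are not unimodal

Faugeras (2026) allows any symmetric density on $[-1,1]$, and the proof given there uses $\int K^2<\infty$. In that generality the conditions $f(x)>0$ and $nh\to\infty$ can still be removed from the pointwise bound.

**Proposition A.1.** *Let $K$ be a square-integrable symmetric probability density vanishing outside $[-1,1]$. Suppose that on $[x-h,x+h]$ the cdf $F$ has a density $f$ with finite oscillation $\Omega=\sup f-\inf f$. Then*
$$\big(\mathrm E(\hat F_0(x)-F(x))^2\big)^{1/2}\le6h\Omega+(8\|K\|_2+2)\,n^{-1/2}.$$

If $F\in\mathcal H(\beta,L)$ with $\beta>1$, then $h\Omega=O(h^{\beta\wedge2})$, and (1) follows.

## Appendix B. Proofs

**Proof of Lemma 3.2.** i) Let $w=\omega_2(F,h)$, which is positive because $F$ is not affine. The increments $d_m=F(x+(m+1)h)-F(x+mh)$ satisfy $d_m\ge d_0-mw\ge d_0/2$ for all integers $0\le m\le d_0/(2w)$. Their sum is at most $1$, so $d_0^2/(4w)\le1$.

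ii) For $\beta\le1$ the bound $2Lh^\beta$ is immediate. For $1<\beta\le2$, use $\Delta_t^2F(x)=\int_0^t(F'(x+u)-F'(x+u-t))\,du$. For $\beta>2$, the Taylor polynomial of degree $\ell$ at $x$ is bounded by $1+L$ on $[x-1,x+1]$. Its coefficients, and hence $F''(x)$, are therefore bounded uniformly in $x$. $\square$

**Proof of Lemma 3.3.** Take $G=G_n$. The interval $(x-sh,x+sh]$ contains $(n+1)(a_s+b_s)$ observations. Their responses form an arithmetic progression with mean
$$\tfrac12\big(G_n(x+sh)+G_n(x-sh)\big)=G_n(x)+\tfrac12(a_s-b_s).$$
By (4), the denominator of $\hat F_0(x)$ is $(n+1)M[G_n](x)$, and its numerator is
$$(n+1)\int(a_s+b_s)\big(G_n(x)+\tfrac12(a_s-b_s)\big)\,\nu(ds).$$
Both claims follow. $\square$

Proposition 3.4 rests on a Liouville theorem, which requires no growth or continuity assumption.

**Lemma B.1.** *Let $K$ satisfy (K) and be spread out, and let $h=1$. If $G:\mathbb R\to\mathbb R$ is nondecreasing and $N[G]\equiv0$, then $G$ is affine.*

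*Proof. Step 1: the increments of $G$ are bounded.* Put
$$\Phi(x)=\int\Big(\int_{x-s}^xa_s(y)^2\,dy\Big)\nu(ds).$$
Since $b_s(y)=a_s(y-s)$, we have $\Phi(x')-\Phi(x)=\int_x^{x'}N[G]=0$. So $\Phi$ is a finite constant.

Choose $d>0$ with $\nu([2d,1])>0$. For $s\ge2d$ and $y\in[x-d,x]$, monotonicity gives $a_s(y)\ge G(x+d)-G(x)$. Hence
$$d\,\nu([2d,1])\,\big(G(x+d)-G(x)\big)^2\le\Phi .$$
It follows that $G(\cdot+t)-G$ is bounded for each $t>0$.

*Step 2: a Caccioppoli-type estimate.* Fix $t>0$ and write
$$u=G(\cdot+t)-G,\qquad\nabla_su(y)=u(y+s)-u(y),\qquad c_s(y)=a_s(y+t)+a_s(y).$$
Then $\nabla_su(y)=a_s(y+t)-a_s(y)$. Therefore $c_s\ge|\nabla_su|$ and $(c_s\nabla_su)(y)=a_s(y+t)^2-a_s(y)^2$. The equation $N[G](x+t)-N[G](x)=0$ becomes
$$\int\big[(c_s\nabla_su)(x)-(c_s\nabla_su)(x-s)\big]\,\nu(ds)=0.$$
For $A>1$, let $\phi(x)=1\wedge(2-|x|/A)_+$. Multiply the equation by $\phi^2u$, integrate in $x$, and shift the variable in the second term. This gives $\iint c_s\,\nabla_su\,\nabla_s(\phi^2u)\,dy\,\nu(ds)=0$. Expanding both sides shows that
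$$\nabla_su\,\nabla_s(\phi^2u)=\big(\nabla_s(\phi u)\big)^2-u\,u(\cdot+s)\,(\nabla_s\phi)^2 .$$
By Step 1, $u$ and $c_s$ are bounded, uniformly in $s\le1$. Also $|\nabla_s\phi|\le1/A$, and $\nabla_s\phi$ vanishes outside $[-2A-1,2A]$. Thus
$$\int\!\!\int_{|y|\le A-1}|\nabla_su|^3\,dy\,\nu(ds)\le\iint c_s\big(\nabla_s(\phi u)\big)^2\,dy\,\nu(ds)=O(1/A).$$
Letting $A\to\infty$ shows that, for $\nu$-almost every $s$, $u(\cdot+s)=u$ almost everywhere.

*Step 3: conclusion.* The set $\Gamma=\{s\in\mathbb R:u(\cdot+s)=u\text{ a.e.}\}$ is a subgroup of $\mathbb R$. It is closed because translation is continuous in $L^1_{\rm loc}$. It carries $\sigma$, and hence every $\sigma^{*j}$. Proper closed subgroups of $\mathbb R$ are countable and $K$ is spread out, so $\Gamma=\mathbb R$.

Taking $s=t$ gives $\Delta_t^2G=0$ a.e., for each $t>0$. The right-continuous version of $G$ then satisfies these equations everywhere. A monotone solution of Jensen's equation is affine, so this version is affine. By monotonicity, $G$ coincides with it. $\square$

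**Proof of Proposition 3.4.** The first inequality holds because $a_s^2-b_s^2=(a_s+b_s)\Delta^2_{sh}G$ and $a_s+b_s\ge0$. For the second, rescale to $h=1$ and write $D=D_1$. Suppose that, for every integer $k\ge1$, it fails with $C=k$ and $\kappa=1/k$, for some $G_k$ and $x_k$.

*Step 1: normalization.* Let $w_k(y)=e^{-|y-x_k|/k}$ and $B_k=\sup_yw_k(y)DG_k(y)$. Then $0<B_k<\infty$ and $w_k|R[G_k]|\le B_k/k$. Choose $z_k$ with $w_k(z_k)DG_k(z_k)\ge B_k/2$. Translate $z_k$ to the origin, subtract a constant from $G_k$, and divide by $DG_k(z_k)$. Since $w_k(z_k)/w_k(z_k+y)\le e^{|y|/k}$, the new functions satisfy
$$G_k(0)=0,\qquad DG_k(0)=1,\qquad DG_k(y)\le2e^{|y|/k},\qquad|R[G_k](y)|\le\tfrac2ke^{|y|/k}.\tag{6}$$

Write $G_k(y)=\lambda_ky+v_k(y)$ with $\lambda_k=G_k(1)\ge0$. Then $v_k(0)=v_k(1)=0$ and $Dv_k=DG_k$. Let $m=\sup_{[0,1]}|v_k|$, which is finite. For $0<y\le\frac12$,
$$2v_k(y)=v_k(2y)-\Delta_y^2v_k(y),$$
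and a symmetric identity holds for $\frac12\le y<1$. Hence $2m\le m+2e$, that is, $m\le2e$. The identity $v_k(-y)=\Delta_y^2v_k(0)-v_k(y)$ then bounds $v_k$ on $[-1,0]$. Summing second differences of step $1$ twice now gives
$$|v_k(y)|\le C_0(1+y^2)e^{|y|/k},\qquad y\in\mathbb R,\tag{7}$$
with an absolute constant $C_0$. After passing to a subsequence, either $(\lambda_k)$ is bounded or $\lambda_k\to\infty$.

*Step 2: bounded slopes.* In this case the $G_k$ are locally uniformly bounded. By Helly's theorem, a subsequence converges at every point to a nondecreasing $G$. By (6), $N[G_k]=2M[G_k]R[G_k]\to0$ pointwise. Dominated convergence gives $N[G]\equiv0$, so $G$ is affine by Lemma B.1. Monotone functions converging pointwise to a continuous function converge uniformly on compact intervals. Therefore $DG_k(0)\to0$, contradicting (6).

*Step 3: diverging slopes.* Uniformly in $s$ and locally uniformly in $y$, (7) gives $a_s+b_s=2s\lambda_k+O(1)$ and $a_s-b_s=\Delta_s^2v_k=O(1)$. Since $\int s\,\Delta_s^2v_k\,\nu(ds)=\sigma*v_k-v_k$, we obtain
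$$R[G_k]=\sigma*v_k-v_k+O(1/\lambda_k)\quad\text{locally uniformly}.\tag{8}$$
So $\sigma*v_k-v_k\to0$ locally uniformly, by (6). Telescoping gives the same for $\sigma^{*j}*v_k-v_k$, for each fixed $j$.

By (7), along a subsequence, $v_k$ converges weak-$*$ in $L^\infty$ of each compact interval to some $v$. This limit satisfies $|v(y)|\le C_0(1+y^2)$ and $\sigma*v=v$ almost everywhere. As tempered distributions, $(1-\hat\sigma)\hat v=0$. No lattice carries $\sigma$, so $\hat\sigma(\xi)\ne1$ for $\xi\ne0$. Thus $\hat v$ is supported at the origin, and $v$ is a polynomial. Its degree is at most two by the growth bound. Since $\sigma$ has mean zero and positive variance, $\sigma*v=v$ excludes a quadratic term. So $v$ is affine.

It remains to make the convergence uniform. Put $r_k=v_k-v$, and let $\sigma^{*j}=g_j(y)\,dy+\tau_j$ be the Lebesgue decomposition. The masses of the singular parts satisfy $\|\tau_{i+j}\|\le\|\tau_i\|\|\tau_j\|$, and one of them is less than $1$. Hence $\|\tau_j\|$ decays geometrically.

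For fixed $j$, the functions $g_j(y-\cdot)$, $|y|\le1$, form a compact subset of $L^1[-j-1,j+1]$. Bounded weak-$*$ convergence is uniform on such a set, so $g_j*r_k\to0$ uniformly on $[-1,1]$. Also $r_k-\sigma^{*j}*r_k\to0$ uniformly there. With (7), this gives
$$\limsup_k\sup_{[-1,1]}|r_k|\le2C_0\big(1+(j+1)^2\big)\|\tau_j\|.$$
The right side tends to $0$ as $j\to\infty$. Therefore $DG_k(0)=Dr_k(0)\to0$, again contradicting (6). $\square$

The next proofs use the uniform empirical process $\mathbb U_n$ of the $U_i$, and its modulus
$$W_n(\eta)=\sup_{|u-u'|\le\eta}|\mathbb U_n(u)-\mathbb U_n(u')|.$$
By asymptotic equicontinuity (Shorack and Wellner, 1986), $W_n(\eta_n)=o_p(1)$ whenever $\eta_n=o_p(1)$. Almost surely $\sqrt n(F_n-F)=\mathbb U_n\circ F$, so Lemma 3.2 i) gives
$$\sqrt n\sup_{|t-t'|\le h}\big|(F_n-F)(t)-(F_n-F)(t')\big|\le W_n\big(2\sqrt{\omega_2(F,h)}\big).\tag{9}$$

**Proof of Theorem 3.5.** i) Each midpoint in Lemma 3.3 is within $\delta_n$ of $F(x)+\frac12\Delta^2_{sh}F(x)$. If the denominator vanishes, the error is at most $\delta_n$. This proves i), and (3) then gives the upper bound in (2).

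ii) Write $e_h=\|\hat F_0-F\|_\infty$. By (5),
$$\omega_2(F,h)\le\omega_2(G_n,h)+4\delta_n\le C_1(e_h+\delta_n),\qquad C_1=C+4.\tag{10}$$

We next bound $e_h$ below by a multiple of $n^{-1/2}$. Let $\hat f(x)=(nh)^{-1}\sum_iK((X_i-x)/h)$, which is a probability density. By the definition of $\hat F_0$,
$$\int\hat F_0\,\hat f\,dx=\frac1n\sum_iy_i=\frac12 .$$
Let $X,X'\sim F$ and $Z\sim K$ be independent of each other and of the sample. By continuity of $F$ and symmetry of $K$,
$$\int F\hat f\,dx=\frac1n\sum_i\mathbb P(X+hZ\le X_i\mid X_i)=1-\iint F_n(t+hz)K(z)\,dz\,dF(t),$$
$$\iint F(t+hz)K(z)\,dz\,dF(t)=\mathbb P(X'\le X+hZ)=\frac12 .$$
Combining the three identities,
$$\int(\hat F_0-F)\hat f\,dx=\iint(F_n-F)(t+hz)K(z)\,dz\,dF(t).$$
The left side is at most $e_h$ in absolute value. Moreover $\int(F_n-F)\,dF=\frac12-\bar U$, where $\bar U=n^{-1}\sum_iU_i$. So (9) yields
$$\sqrt n\,e_h\ge\sqrt n\,|\bar U-\tfrac12|-W_n\big(2\sqrt{\omega_2(F,h)}\big).$$
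If $\sqrt n\,e_h\le1$, then by (10) the argument of $W_n$ is at most $\eta_n:=2\sqrt{C_1(n^{-1/2}+\delta_n)}$. Therefore
$$\inf_{h>0}\sqrt n\,e_h\ge Z_n:=1\wedge\big(\sqrt n\,|\bar U-\tfrac12|-W_n(\eta_n)\big).\tag{11}$$

The law of $Z_n$ does not depend on $F$. Since $\eta_n=o_p(1)$, it converges to the law of $1\wedge|\xi|$, where $\xi\sim\mathcal N(0,1/12)$. So there are $c'>0$ and $n_0$, depending only on $K$ and $\alpha$, such that $\mathbb P(Z_n\ge c')\ge1-\alpha/2$ for $n\ge n_0$.

For $n<n_0$, note that $\hat F_0\le1-1/(2n+2)$ everywhere, so $e_h\ge1/(2n_0)$. After decreasing $c'$, we have $\inf_he_h\ge c'n^{-1/2}$ with probability at least $1-\alpha/2$, for every $n$.

By (3), there is $A_\alpha$ such that $\delta_n\le A_\alpha n^{-1/2}$ with probability at least $1-\alpha/2$. On the intersection of these two events, (10) gives
$$\omega_2(F,h)+n^{-1/2}\le\big(C_1+(C_1A_\alpha+1)/c'\big)\,e_h\qquad\text{for all }h>0.$$
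Taking $\alpha=\frac12$ gives the lower bound in (2).

iii) By scaling we may take $h=1$. Fix an integer $j\ge2/\eta$. The probability measure $\mu=j^{-1}\sum_{i=0}^{j-1}\sigma^{*i}$ is symmetric, compactly supported and singular. Hence there is $\varphi\in C_c^\infty$ with
$$0\le\varphi\le1,\qquad\int\varphi\,d\mu\ge\tfrac34,\qquad\int\varphi\,dy\le\tfrac12 .$$
The function $v=\mu*\varphi$ is smooth, nonnegative and supported in some $[-A,A]$. It satisfies
$$\|\sigma*v-v\|_\infty=\frac{\|\sigma^{*j}*\varphi-\varphi\|_\infty}j\le\frac1j,\qquad D_1v(0)\ge-\int_0^1\Delta_t^2v(0)\,dt=2v(0)-\int_{-1}^1v\ge1 .$$

By the computation leading to (8), we can fix $\lambda>\|v'\|_\infty$ so large that $y\mapsto\lambda y+v(y)$ has $|R|\le2/j$ on $[-A-1,A+1]$. Choose a nonnegative $\chi\in C_c^\infty$, equal to $1$ on $[-A-2,A+2]$, with $\lambda\|\chi'\|_\infty\le1/j$. Put
$$G(y)=\lambda\int_{-\infty}^y\chi+v(y),\qquad T=G(+\infty),\qquad F=G/T .$$
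Then $F$ is a cdf with a $C^\infty_c$ density, and $\omega_2(F,1)\ge1/T$.

For $|x|>A+1$ we have $D_1F(x)\le1/(jT)$, so part i) bounds the error there by $1/(2jT)+\delta_n$. On $[-A-1,A+1]$ we have $M[F]\ge(\lambda-\|v'\|_\infty)/T>0$. Since $\delta_n\to0$ almost surely, $R[G_n]\to R[F]$ uniformly on that interval. By Lemma 3.3, almost surely,
$$\limsup_n\|\hat F_0-F\|_\infty\le\frac2{jT}\le\eta\,\omega_2(F,1).$$
The error is bounded by $1$, so the reverse Fatou lemma completes the proof. $\square$

**Proof of Corollary 3.6.** We use two classical facts about bounded continuous functions $g$ (DeVore and Lorentz, 1993, Chapter 2, Sections 7 and 9). First, $\omega_2(g,\lambda h)\le(1+\lambda)^2\omega_2(g,h)$. Second, for $1<\beta\le2$, $\omega_2(g,h)=O(h^\beta)$ if and only if $g\in\mathcal H(\beta,L)$ for some $L$.

i) The equivalence follows from Theorem 3.5 i), (10) and (3). The first fact gives $\omega_2(F,h)\ge\frac14\omega_2(F,1)(h\wedge1)^2$, and $\omega_2(F,1)>0$. This proves the bound on $h_n$.

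ii) By (5) and $\|G_n-F_n\|_\infty\le1/(2n+2)$, the first property is equivalent to $\omega_2(F_n,h_n)=o_p(n^{-1/2})$. Either this property or the second one implies $\omega_2(F,h_n)=o_p(1)$. Then (9) gives $\omega_2(F_n-F,h_n)=o_p(n^{-1/2})$, and the triangle inequality for $\omega_2$ proves the equivalence. The last assertion follows from Donsker's theorem.

iii) By i), root-$n$ consistency means that $\omega_2(F,h_n)=O(h_n^\beta)$. The ratios $h_n/h_{n+1}$ are bounded and $\omega_2(F,\cdot)$ is nondecreasing, so this is equivalent to $\omega_2(F,h)=O(h^\beta)$. Now apply the second fact. $\square$

The following lemma replaces the design condition in Theorem 4.1.

**Lemma B.2.** *For $p\ge1$ and $\rho\in(0,1]$ there is $\gamma>0$ with the following property. If $H$ is the cdf of a probability measure on $(0,1]$ and $\mathcal E_p(H,[0,1])\le\gamma$, then*
$$\int_{J'}Q^2\,dH\ge\gamma\sup_{[0,1]}Q^2$$
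*for every closed interval $J'\subset[0,1]$ of length $\rho$ and every polynomial $Q$ of degree at most $p$.*

*Proof.* Otherwise there are $H_m$, $J'_m$ and $Q_m$ with
$$\mathcal E_p(H_m,[0,1])\le\frac1m,\qquad\sup_{[0,1]}|Q_m|=1,\qquad\int_{J'_m}Q_m^2\,dH_m<\frac1m .$$
Bounded sets of polynomials of degree at most $p$ are relatively compact. So, along a subsequence, $H_m$ converges uniformly on $[0,1]$ to a polynomial $H$, nondecreasing there, with $H(0)=0$ and $H(1)=1$. We may also assume that $Q_m\to Q\not\equiv0$ and that the endpoints of $J'_m$ converge.

Some nondegenerate closed interval $J''$ then lies in $J'_m$ for all large $m$. Weak convergence of $dH_m$ to the atomless measure $dH$ gives $\int_{J''}Q^2H'\,dy=0$. This is impossible, since $Q^2H'$ is a nonzero polynomial that is nonnegative on $J''$. $\square$

**Proof of Theorem 4.1.** The second inequality follows from the first, because $\mathcal E_p(G_n,I)\le\mathcal E_p(F,I)+\delta_n$. For the first, we may assume that $k-j\ge p$ and $x\in J$, since otherwise its left side is zero. Note that $J\subset I$. Put
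$$\mathcal E=\mathcal E_p(G_n,J),\qquad q=y_k-y_j=\frac{k-j}{n+1},$$
and let $P^*$ be a best uniform approximation of degree at most $p$ to $G_n$ on $J$.

The jump of $G_n$ at $X_{(k)}$ forces $\mathcal E\ge1/(2n+2)$. Hence $|y_i-P^*(X_{(i)})|\le2\mathcal E$ for $j\le i\le k$, and $G_n(x)$ is within $\mathcal E$ of $[y_j,y_k]$. Truncation to that interval is $1$-Lipschitz, so
$$|\hat F_p(x)-G_n(x)|\le\mathcal E+\min\big\{q,\ |\hat P(x)-G_n(x)|\big\}.$$
Choose $\rho\in(0,1]$ such that $K\ge K(0)/2$ on $[-\rho,\rho]$, and take $\gamma$ from Lemma B.2. If $\mathcal E>\gamma q$, the right side is at most $(1+1/\gamma)\mathcal E$, as required.

Suppose now that $\mathcal E\le\gamma q$. On $J$, the function $H=(G_n-G_n(X_{(j)}))/q$ is the cdf of the uniform distribution on $X_{(j+1)},\dots,X_{(k)}$, and $\mathcal E_p(H,J)\le\gamma$. Since $x\in J$, the interval $J'=x+\rho(J-x)$ is contained in $J\cap[x-\rho h,x+\rho h]$. Its length is $\rho$ times that of $J$. Map $J$ affinely onto $[0,1]$ and apply Lemma B.2 to $Q=\hat P-P^*$. This gives
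$$\sum_{i=j}^kK_i\,Q(X_{(i)})^2\ge\frac{K(0)}2\,(k-j)\,\gamma\sup_JQ^2 .$$
On the other hand, $Q$ is the weighted least squares projection of the values $y_i-P^*(X_{(i)})$. Therefore
$$\sum_{i=j}^kK_i\,Q(X_{(i)})^2\le4\mathcal E^2\sum_{i=j}^kK_i\le8K(0)(k-j)\,\mathcal E^2 .$$
Thus $\sup_J|Q|\le4\gamma^{-1/2}\mathcal E$, and
$$|\hat P(x)-G_n(x)|\le(1+4\gamma^{-1/2})\,\mathcal E\qquad\text{whenever }\mathcal E\le\gamma q.\tag{12}$$
This completes the proof. $\square$

**Proof of Corollary 4.2.** Taylor's formula at the midpoint of $I$ gives $\mathcal E_p(F,I)\le Lh^\beta$, which proves the first claim. For the second, approximate $F_n-F$ on $I$ by its value at $x$ and use (9):
$$\mathcal E_p(G_n,I)\le Lh^\beta+n^{-1/2}W_n\big(2\sqrt{\omega_2(F,h)}\big)+\frac1{2n+2}.$$
The right side does not depend on $x$. Since $F$ is uniformly continuous, it is $o_p(n^{-1/2})$ for $h=h_n$. The first inequality of Theorem 4.1 gives the result. $\square$

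**Proof of Proposition A.1.** Let $V_i=K((X_i-x)/h)$, $\xi_i=F(X_i)-F(x)$ and $B=\sum_iV_i\xi_i/\sum_iV_i$, with $0/0=0$. Then $|\hat F_0(x)-F(x)|\le|B|+\delta_n$. Let $f_0$ be the infimum of $f$ on the window. If $f_0\le\Omega$, then $f\le2\Omega$ there, so $|B|\le2h\Omega$ and (3) gives the claim.

Otherwise $0<f_0\le f\le2f_0$ on the window, and $2f_0h\le1$. Hence
$$m:=\mathrm EV_1\ge f_0h,\qquad\mathrm EV_1^2\le2f_0h\|K\|_2^2,\qquad|\xi_i|\le2f_0h\ \text{ if }V_i>0 .$$
For $|u|\le1$ we can write $(F(x+uh)-F(x))f(x+uh)=uh(f_0^2+\theta(u))$, with $0\le\theta(u)\le3f_0\Omega$. By symmetry of $K$,
$$|\mathrm EV_1\xi_1|\le3h^2f_0\Omega\le3h\Omega\,m .$$
On the event $A=\{\sum_iV_i\ge nm/2\}$ we have $|B|\le2|\sum_iV_i\xi_i|/(nm)$. Thus
$$\big(\mathrm EB^2\mathbb 1_A\big)^{1/2}\le6h\Omega+\frac{2(\mathrm EV_1^2\xi_1^2)^{1/2}}{m\sqrt n}\le6h\Omega+\frac{4\|K\|_2}{\sqrt n}.$$
Chebyshev's inequality gives $\mathbb P(A^c)\le8\|K\|_2^2/(nf_0h)$. Since $|B|\le2f_0h$, we get $(\mathrm EB^2\mathbb 1_{A^c})^{1/2}\le4\|K\|_2n^{-1/2}$. Adding the two bounds and using (3) completes the proof. $\square$
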